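# An Exact Stability Threshold for Asynchronous Pricing of Networked Distributed Energy Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network operator that updates prices by a regularized dual gradient step, while each distributed energy resource (DER) responds on its own clock and holds its setpoint in between. We determine which clocks allow a stepsize that need not shrink with the holding time. Let $f$ be the density of the time between two updates of a device, and let $\alpha$ be the rate at which regularization makes the price decay. The threshold is $\alpha=\sup f'/f$. Above it, for small devices and a fast price loop, the algorithm tracks the optimum of the full problem and converges in logarithmically many holding periods, whatever the condition number. This also holds, up to an explicit residual, for discrete devices that optimize over their true feasible sets. Below it, there are populations with quadratic costs whose prices oscillate for a time exponential in the number of devices. Every clock with a minimum holding time has an infinite threshold.

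## I. Introduction

Prices in a distribution network can be updated every second, but an air conditioner or a battery may revise its setpoint only a few times per hour. Zhou, Dall'Anese and Chen [1] proposed an online dual algorithm for this setting, with the same stepsize condition as its synchronous version. Their asynchronous guarantee concerns a *reduced* problem, in which all devices that are not currently updating are frozen. It leaves open whether the population approaches the optimum of the *full* problem.

General asynchronous theory ensures this only after the stepsize is divided by the delay. The operator then gains nothing from its fast loop, and the guaranteed convergence time, in holding periods, is proportional to the condition number. We determine when this loss can be avoided.

Let $T$ be the time between consecutive updates of a device, and define

$$
\alpha^*(T):=\inf\{\beta\ge0:\ T\text{ has a density } f \text{ with } e^{-\beta s}f(s)\text{ nonincreasing}\},\tag{1}
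$$

where $\inf\emptyset=\infty$. For a smooth positive density, $\alpha^*=\max\{0,\sup f'/f\}$. An operator that makes $D$ price updates per unit time, with stepsize $\varepsilon$ and regularization $\phi$, has *leak rate* $\alpha=\varepsilon\phi D$.

Our main result, Theorem 2, identifies $\alpha^*$ as the exact threshold for populations that may also contain fast and memoryless devices. If $\alpha>\alpha^*$, the algorithm converges for any total price sensitivity, provided that individual devices are small and $D$ is large. If $\alpha<\alpha^*$, it can fail however small the devices and however large $D$. Thus the safe regime is reached by *increasing* $\varepsilon\phi$.

### A. Related Work

*a) Delay-dependent stepsizes:* Asynchronous dual methods under bounded delays are classical [2], [3]; see [4] for a recent treatment. The admissible stepsize decreases with the delay. The same holds for incremental aggregated gradient methods [5]. The recent analysis [6] uses stepsize $1/(16L\tau)$ for smoothness $L$ and staleness $\tau$, and also treats Markov sampling. Totally asynchronous primal-dual methods [7] need additional structure and agreement on the dual variable.

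*b) Memoryless updates:* With memoryless clocks, the algorithm is a projected variant of the stochastic average gradient method. For unconstrained problems and uniform sampling, that method admits the delay-independent stepsizes $1/(16L)$ [8] and anything below $1/(2L)$ [9]. We do not optimize the constant in this special case. Our subject is the classification of clocks with memory.

*c) Revision clocks in games:* Kara, Martins and Arcak [10] give sufficient conditions for pairwise comparison dynamics with Erlang clocks in the infinite-population limit. We know of no earlier matching necessary and sufficient conditions for general renewal clocks.

*d) Techniques:* Our Lyapunov function builds on the use of regret as a storage function for best-response dynamics [11], [12]. Its age-dependent weights are in the spirit of Levin and Nohel [13], and the monotonicity in (1) can be read as the sign condition of a Zames–Falb multiplier [14]. Building counterexamples from rotation-invariant cycles follows [15]; see also the exactness result for multipliers in [16]. The new steps are the Lyapunov function for finite populations with renewal clocks and the construction of a cycle whenever its condition fails.

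*e) Comparison with [1]:* We keep the price update of [1] and measure performance against the full problem. Discrete devices need neither convexification nor randomized rounding, so their own constraints are never violated. We allow time-varying uncontrollable injections, but we keep device costs and feasible sets fixed. In particular, we do not model the shifting of the planning window.

Section II gives the model, and Section III proves the tracking bound. Section IV establishes the threshold, Section V gives examples, and Section VI concludes. The Appendix contains the Fourier construction used in Section IV.

## II. System Model and Problem Formulation

### A. Network Model

Device $i$ chooses a vector $z_i$, for instance its power trajectory over a planning window. At iteration $t$, the $N$ network constraints are

$$
g^t(z):=\sum_iA_iz_i+c^t\le0 .
$$

The vector $c^t$ collects limits, uncontrollable injections, and the mismatch between measured and linearized power flows. It may depend on the history of the algorithm.

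**Assumption 1.** $\|c^{t+1}-c^t\|\le\zeta$ for all $t$.

### B. Device and Clock Models

Device $i$ has a nonempty compact feasible set $\mathcal Z_i$, which need not be convex, and a continuous cost $C_i$. Given a price $\mu\ge0$, let $b_i(\mu)$ be a measurably selected minimizer of $C_i(z_i)+\mu^\top A_iz_i$ over $\mathcal Z_i$. The *regret* of holding $z_i$ is

$$
G_i(\mu,z_i):=C_i(z_i)-C_i(b_i(\mu))+\mu^\top A_i(z_i-b_i(\mu))\ge0 .
$$

**Assumption 2.** There are $L_i>0$ and $\rho_i\ge0$ such that, for all $\mu\ge0$ and $z_i\in\mathcal Z_i$,

$$
\|A_i(b_i(\mu)-z_i)\|^2\le2L_i\big(G_i(\mu,z_i)+\rho_i\big).
$$

We call $L:=\sum_iL_i$ the total price sensitivity.

**Remark 1.** If $\mathcal Z_i$ is convex and $C_i$ is $\sigma_i$-strongly convex, we may take $L_i=\|A_i\|^2/\sigma_i$ and $\rho_i=0$. For an arbitrary device, including one with discrete setpoints and state constraints, any $L_i>0$ works with $\rho_i=\operatorname{diam}(A_i\mathcal Z_i)^2/(2L_i)$.

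Each device has a renewal clock. The number of iterations between its updates equals $k\ge1$ with probability $f_i(k)$. Its *hazard* is

$$
\lambda_i(k):=f_i(k)\Big/\sum_{l\ge k}f_i(l),
$$

defined when the denominator is positive. The *age* of a device is the number of iterations since its last update. Given the history, devices update independently at the next iteration, and a device of age $k$ does so with probability $\lambda_i(k+1)$. A device is *fast* if $f_i(1)=1$.

### C. Problem Formulation

As in [1], fix $\phi>0$ and use the regularized Lagrangian

$$
\mathcal L^t(z,\mu):=\sum_iC_i(z_i)+\mu^\top g^t(z)-\tfrac\phi2\|\mu\|^2 .
$$

The primal and dual objectives are

$$
\Phi^t(z):=\max_{\mu\ge0}\mathcal L^t(z,\mu)=\sum_iC_i(z_i)+\frac{\|[g^t(z)]_+\|^2}{2\phi},\qquad h^t(\mu):=\min_{z}\mathcal L^t(z,\mu),
$$

where $z$ ranges over $\prod_i\mathcal Z_i$. The function $h^t$ is $\phi$-strongly concave. Let $\mu^{t*}$ be its maximizer over $\mu\ge0$, and $h^{t*}$ its maximum. We measure performance by the gap $\Gamma:=\Phi^t(z)-h^t(\mu)$. By weak duality,

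$$
\Gamma\ \ge\ \Phi^t(z)-\min\Phi^t+\tfrac\phi2\|\mu-\mu^{t*}\|^2 .\tag{2}
$$

The minimum in (2) is over the true feasible sets of all devices.

## III. Online Asynchronous Dual Algorithm

### A. Algorithm

**Algorithm 1.** Start from any $\mu(0)\ge0$, feasible setpoints and admissible ages. At iteration $t$:

- **[S1]** The operator measures $g^t(z(t))$ and broadcasts $\mu(t+1)=[\mu(t)+\varepsilon(g^t(z(t))-\phi\mu(t))]_+$.
- **[S2]** Each device whose clock rings sets $z_i(t+1)=b_i(\mu(t+1))$. The others hold their setpoints.

Write $a:=\varepsilon\phi$.

**Assumption 3.** We have $0<a\le1/2$. For each device there are $0<\lambda_i^-\le\lambda_i^+\le1$ and $m_i\in(0,1]$ such that its hazards lie in $[\lambda_i^-,\lambda_i^+]$ and

$$
(1-a)f_i(k+1)\le(1-m_i)f_i(k),\qquad k\ge1.\tag{3}
$$

Condition (3) says that $(1-a)^kf_i(k)$ decreases with margin $m_i$. Fast devices satisfy it with $m_i=1$. Define

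$$
\Lambda:=\sum_i\frac{\lambda_i^+L_i}{m_i}+\max_i\frac{L_i}{m_i},\qquad
r:=\min\Big\{a,\ \min_i\frac{\lambda_i^-}2,\ \min_i\frac{\lambda_i^-m_i}{16\lambda_i^++8a}\Big\}.
$$

### B. Convergence Analysis

Fix an iteration and omit the index $t$. Write $G_i=G_i(\mu,z_i)$ and $v=g(z)-\phi\mu$. Let $\lambda_i$ be the probability that device $i$ updates next, and set $\nu_i:=\lambda_i^-m_i/8$. Define

$$
K:=\max_{x\ge0}\Big\{v^\top(x-\mu)-\frac{\|x-\mu\|^2}{2\varepsilon}\Big\},
$$

$$
V:=K+\sum_i\big((1-a)\lambda_i+\nu_i\big)G_i+(a-r)\big(\mathcal L(z,\mu)-h^*\big).\tag{4}
$$

The last term can be negative, but $V$ still controls the gap.

**Lemma 1.** *Under Assumption 3, $r\Gamma\le V\le3\Gamma$ and $rV\le rK+\sum_i\nu_iG_i$.*

*Proof.* We have $\mathcal L-h(\mu)=\sum_iG_i$ and

$$
\Phi-\mathcal L=\max_{x\ge0}\big\{v^\top(x-\mu)-\tfrac\phi2\|x-\mu\|^2\big\}.
$$

Since $\phi\le1/\varepsilon$, we get $K\le\Phi-\mathcal L$. Using the points $\mu+a(x-\mu)\ge0$ in the definition of $K$ gives $K\ge a(\Phi-\mathcal L)$. Hence $\Gamma\le K/a+\sum_iG_i$. Also, $h(\mu)\le h^*\le\Phi$ gives

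$$
-K/a\le\mathcal L-h^*\le\sum_iG_i .
$$

Substitute this in (4), and use $r\le a$, $(1-a)\lambda_i\ge r$ and $\nu_i\le\lambda_i^+$:

$$
r\Big(\frac Ka+\sum_iG_i\Big)\le V\le K+\sum_i(2\lambda_i^++a)G_i .
$$

The claims follow because $2\lambda_i^++a\le3$ and $r(2\lambda_i^++a)\le\nu_i$. ∎

A prime denotes a value at the next iteration. Put

$$
d:=\mu'-\mu,\qquad K_0:=\frac{\|d\|^2}{2\varepsilon},\qquad K_1:=K-K_0,\qquad \Delta:=\sum_iA_i(z_i'-z_i).
$$

**Lemma 2.** *Under Assumptions 1 and 3, $K_1\ge0$ and*

$$
\mathcal L(z,\mu')-\mathcal L(z,\mu)=(2-a)K_0+K_1,\tag{5}
$$

$$
K'\le(1-a)^2K_0+(1-a)\big(d^\top\Delta+\zeta\|d\|\big)+\varepsilon\|\Delta\|^2+\varepsilon\zeta^2 .\tag{6}
$$

*Proof.* The maximizer defining $K$ is $\mu'$. So $w:=v-d/\varepsilon$ satisfies $w^\top(x-\mu')\le0$ for all $x\ge0$. Taking $x=\mu$ gives $K_1=w^\top d\ge0$. The left side of (5) equals $v^\top d-\phi\|d\|^2/2=2K_0+K_1-aK_0$.

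Next, $v'=w+(1-a)d/\varepsilon+\Delta+(c'-c)$. In the definition of $K'$, discard the nonpositive term $w^\top(x-\mu')$ and maximize over all $x$. This gives

$$
K'\le\tfrac\varepsilon2\|(1-a)d/\varepsilon+\Delta+c'-c\|^2,
$$

and (6) follows by expanding. ∎

**Theorem 1.** *Under Assumptions 1–3, if $\varepsilon\Lambda\le1/4$, then Algorithm 1 satisfies*

$$
E[\Gamma(t)]\le\frac3r\Big(1-\frac r2\Big)^t\Gamma(0)+\frac{6a^2\zeta^2}{\phi r^4}+\frac1{r^2}\sum_i\lambda_i^+m_i\rho_i .\tag{7}
$$

*Proof.* Expectations are first taken conditionally on the history. Set

$$
\tilde G_i:=G_i(\mu',z_i),\qquad \delta_i:=A_i(b_i(\mu')-z_i).
$$

Both are determined before the clocks ring. We bound the three terms of (4) in turn.

*First term.* Comparing $z_i$ with the feasible point $b_i(\mu')$ at the old price gives $G_i\ge\tilde G_i+d^\top\delta_i$. Therefore

$$
E[d^\top\Delta]\le\sum_i\lambda_i(G_i-\tilde G_i).\tag{8}
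$$

Independence and the Cauchy–Schwarz inequality give

$$
E\|\Delta\|^2\le\Big\|\sum_i\lambda_i\delta_i\Big\|^2+\sum_i\lambda_i\|\delta_i\|^2\le\Lambda\sum_i\frac{\lambda_im_i}{L_i}\|\delta_i\|^2 .
$$

By Assumption 2 and the stepsize condition,

$$
\varepsilon E\|\Delta\|^2\le\tfrac12\sum_i\lambda_im_i\tilde G_i+\bar\rho,\qquad \bar\rho:=\tfrac12\sum_i\lambda_i^+m_i\rho_i .\tag{9}
$$

*Second term.* The next regret of device $i$ is zero if it updates, and $\tilde G_i$ otherwise. Dividing (3) by $\sum_{l\ge k}f_i(l)$ gives

$$
(1-a)(1-\lambda_i(k))\lambda_i(k+1)\le(1-m_i)\lambda_i(k),
$$

where the left side is zero if $\lambda_i(k)=1$. Hence

$$
E\big[((1-a)\lambda_i'+\nu_i)G_i'\big]\le\big((1-m_i)\lambda_i+\nu_i\big)\tilde G_i .\tag{10}
$$

*Third term.* An update of device $i$ lowers $\mathcal L(\cdot,\mu')$ by exactly $\tilde G_i$. Replacing $c$ by $c'$ adds $(c'-c)^\top\mu'$ to the Lagrangian, and adds at least $(c'-c)^\top\mu^*$ to $h^*$. By (5), the expected increase of $\mathcal L-h^*$ is therefore at most

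$$
(2-a)K_0+K_1-\sum_i\lambda_i\tilde G_i+\zeta\|d\|+\zeta\|\mu-\mu^*\|.\tag{11}
$$

Combine (6) and (8)–(11). In the resulting bound on $E[V']-V$, the coefficients are as follows.

| Quantity | Coefficient | Upper bound |
|---|---|---|
| $K_0$ | $(1-a)^2-1+(a-r)(2-a)=-r(2-a)$ | $-3r/2$ |
| $K_1$ | $-1+a-r$ | $-r$ |
| $G_i$ | $-\nu_i$ | $-\nu_i$ |
| $\tilde G_i$ | $\lambda_i(r-m_i/2)+\nu_i$ | $0$ |

The last row uses $r\le m_i/16$ and $\nu_i\le\lambda_im_i/8$. The remaining terms total at most

$$
\zeta\|d\|+a\zeta\|\mu-\mu^*\|+\varepsilon\zeta^2+\bar\rho.
$$

By (2) and Lemma 1, $\|\mu-\mu^*\|^2\le2V/(\phi r)$. Young's inequality then gives

$$
\zeta\|d\|\le\frac r2K_0+\frac{\varepsilon\zeta^2}r,\qquad a\zeta\|\mu-\mu^*\|\le\frac r2V+\frac{a^2\zeta^2}{\phi r^2}.
$$

Since $\varepsilon\le\varepsilon/r\le a^2/(\phi r^2)$, the last claim of Lemma 1 yields

$$
E[V']\le\Big(1-\frac r2\Big)V+\frac{3a^2\zeta^2}{\phi r^2}+\bar\rho .
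$$

Take total expectations, iterate, and use $r\Gamma\le V\le3\Gamma$. ∎

## IV. The Stability Threshold

### A. Main Result

We now fix the clocks in physical time and let the operator make $D$ iterations per unit time. A *clock* is a positive random variable $T$ with finite mean. A *slow device with clock $T$* has inter-update times distributed as $\lceil DT\rceil$ iterations. We fix $\phi>0$ and the leak rate $\alpha>0$, so that

$$
\varepsilon=\frac{\alpha}{\phi D},\qquad a=\frac\alpha D .
$$

The loop gain per unit time is $\varepsilon LD=\alpha L/\phi$. Delay-dependent conditions require this gain to be small. Here it is arbitrary.

Call $T$ *regular* if it has a density $f$ whose hazard $f(s)/\operatorname{Prob}(T>s)$ is bounded above, and is bounded away from zero for large $s$. Exponential clocks are regular and have $\alpha^*=0$.

**Theorem 2.**

**(a) Above the threshold.** *Consider finitely many regular clocks, each with $\alpha^*<\alpha$. There is a constant $C$, depending only on these clocks and on $\alpha$, with the following property. Let Assumptions 1 and 2 hold. Suppose that each device either is fast with $\rho_i=0$, or uses one of these clocks and has $L_i\le\phi/C$. If $D\ge C(1+L/\phi)$, then*

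$$
E[\Gamma(t)]\le CD\,e^{-t/(CD)}\,\Gamma(0)+\frac{C(D\zeta)^2}{\phi}+C\sum_i\rho_i .\tag{12}
$$

**(b) Below the threshold.** *Let $T_1$ be any clock with $\alpha^*(T_1)>\alpha$. There are an exponential clock $T_2$ and constants $N,L,d_0>0$, depending only on $T_1,\alpha,\phi$, with the following property. For every sufficiently large $D$ there is $c_D>0$ such that, for every $n$, there is a time-invariant instance with $N$ constraints in which:*

- *$n$ devices use $T_1$, $n$ use $T_2$, and $n$ are fast;*
- *every device has a strongly convex quadratic cost on a polytope, with $L_i=L/(3n)$ and $\rho_i=0$;*
- *for stationary clocks and suitable initial prices and setpoints,*

$$
\operatorname{Prob}\big(\|\mu(t)-\mu^*\|\ge d_0\ \text{ for all } t\le e^{c_Dn}\big)\ge1-4Ne^{-c_Dn}.\tag{13}
$$

*If $T_1$ is bounded away from zero, one may take $T_2=T_1$ instead.*

For large $D$ and $n$, the instances in (b) satisfy the size conditions in (a). Thus the worst-case convergence time changes at $\alpha^*$ from $O(\log D)$ holding periods, uniformly in $n$, to exponential in $n$.

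**Remark 2.** The condition $D\ge CL/\phi$ is the same as $\varepsilon L\le\alpha/C$, which has the form of a synchronous stepsize condition. The quantity $D\zeta$ bounds the drift per unit time. For strongly convex devices, (2) and (12) give an asymptotic root-mean-square price error $O(D\zeta/\phi)$, with no factor $L/\phi$.

**Remark 3.** Suppose that $n$ slow devices are discrete, with $\operatorname{diam}(A_i\mathcal Z_i)=O(1/n)$. Suppose also that the other devices have $\rho_i=0$ and satisfy the conditions of (a) with $2C$ in place of $C$. By Remark 1 we may choose $L_i=\phi/(2C(1+n/D))$ for the discrete devices. The last term of (12) is then $O((1/n+1/D)/\phi)$. This is a guarantee against the nonconvex optimum, and every implemented setpoint is feasible for its device.

### B. Convergence Above the Threshold

*Proof of Theorem 2(a).* Choose $\beta<\alpha$ larger than the threshold of every clock. For each density, $e^{-\beta s}f(s)$ is nonincreasing. Thus $f(s)\ge e^{-\beta s_0}f(s_0)$ for $s\le s_0$. Together with regularity, this shows that all hazards lie in a fixed interval $[\ell_-,\ell_+]\subset(0,\infty)$.

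For large $D$, a slow device therefore admits $\lambda_i^-=\ell_-/(2D)$ and $\lambda_i^+=\ell_+/D$. Since $f_i(k)=\int_{(k-1)/D}^{k/D}f$, we also have

$$
(1-a)f_i(k+1)\le e^{-(\alpha-\beta)/D}f_i(k).
$$

So (3) holds with $m_i=(\alpha-\beta)/(2D)$. Fast devices have $\lambda_i^\pm=m_i=1$. Consequently, for a constant $C_0$ depending only on the clocks and $\alpha$,

$$
r\ge\frac1{C_0D},\qquad \varepsilon\Lambda\le\frac{C_0}{\phi}\Big(\frac LD+\max_{i\text{ slow}}L_i\Big).
$$

For $C$ large enough, Theorem 1 applies, and (7) implies (12). ∎

### C. Oscillation Below the Threshold

We first construct a periodic orbit of the averaged dynamics. We then design devices whose best responses are locally constant along this orbit, so that small sampling errors cannot dislodge it.

Let $S_j(s):=\operatorname{Prob}(T_j>s)$. For $j=1,2$, let $\Theta_j$ be the stationary age of a device with clock $T_j$, measured in physical time:

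$$
\operatorname{Prob}(\Theta_j=k/D)=\frac{S_j(k/D)}{\sum_{l\ge0}S_j(l/D)},\qquad k\ge0.
$$

For fast devices set $\Theta_3=0$. The following lemma is proved in the Appendix.

**Lemma 3.** *Let $0<\alpha<\alpha^*(T_1)$. There are a clock $T_2$ as in Theorem 2(b), positive integers $P,M$, and $\kappa>0$ with the following property. For all large $D$ there are real trigonometric polynomials $X,R_1,R_2,R_3$, with frequencies $\omega_k=2\pi k/P$ for $1\le k\le M$ and coefficients bounded by $1/\kappa$, such that*

$$
X(\tau)=\sum_{k=1}^MX_k\cos\omega_k\tau,\qquad X_k\ge\kappa,
$$

$$
R_j(0)-R_j(\tau)\ge\kappa\tau^2\qquad(|\tau|\le P/2),\tag{14}
$$

$$
D\big(X(\tau)-X(\tau-1/D)\big)-\alpha X(\tau)=\sum_{j=1}^3E[R_j(\tau+\Theta_j)].\tag{15}
$$

*Proof of Theorem 2(b).*

*1) The orbit.* Let $N=2M$ and identify $\mathbb R^N$ with $\mathbb C^M$, with the real inner product. Put $\gamma=\alpha/\phi$, and write $R_j(\tau)=\operatorname{Re}\sum_kR_{jk}e^{\mathrm i\omega_k\tau}$. Define

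$$
x(\tau):=\big(\sqrt{X_k}\,e^{\mathrm i\omega_k\tau}\big)_{k\le M},\qquad
y_j(\tau):=\Big(\frac{\overline{R_{jk}}}{\gamma\sqrt{X_k}}\,e^{\mathrm i\omega_k\tau}\Big)_{k\le M}.
$$

Each curve has constant norm, and

$$
x(s)^\top x(\tau)=X(\tau-s),\qquad \gamma\,y_j(s)^\top x(\tau)=R_j(\tau-s).
$$

We claim that

$$
x(s+1/D)=(1-a)x(s)-\varepsilon\sum_jE[y_j(s-\Theta_j)].\tag{16}
$$

Indeed, the inner product of (16) with $x(s+\tau)$ is equivalent to (15), and the vectors $x(s+\tau)$, $\tau\in\mathbb R$, span $\mathbb R^N$.

*2) The devices.* The curves $y_j$ are $P$-periodic and Lipschitz uniformly in $D$. By (14), there is $\sigma>0$, independent of $D$, such that

$$
x(\tau)^\top(y_j(\tau)-y_j(s))\ge\sigma\|y_j(\tau)-y_j(s)\|^2\qquad\text{for all } s,\tau.
$$

Since $\|y_j(s)\|=\|y_j(\tau)\|$, this implies

$$
(x(\tau)-\sigma y_j(\tau))^\top(y_j(\tau)-y_j(s))\ge\tfrac\sigma2\|y_j(\tau)-y_j(s)\|^2 .\tag{17}
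$$

Fix a vector $\bar\mu$ whose entries are all at least $\|x(0)\|$, and set $c=\phi\bar\mu$. Give each of the $n$ devices in class $j$ the data

$$
\mathcal Z_i=\operatorname{conv}\{y_j(k/D):0\le k<PD\},\qquad A_i=-\frac1nI,\qquad C_i(z_i)=\frac1n\Big(\frac\sigma2\|z_i\|^2+\bar\mu^\top z_i\Big).
$$

Then $L_i=1/(n\sigma)$ and $L=3/\sigma$. At price $\bar\mu+x$, the device minimizes $\sigma\|z_i\|^2/2-x^\top z_i$.

When $PD>M$, the points $y_j(k/D)$ average to zero. Hence $b_i(\bar\mu)=0$ and $g(0)=\phi\bar\mu$, so $\mu^*=\bar\mu$.

For $\tau=k/D$, inequality (17) gives the optimality condition for $y_j(\tau)$ at price $\bar\mu+x(\tau)$. It is strict for every other vertex, and there are finitely many vertices. Thus there is $\eta\in(0,\sqrt\kappa/2]$, independent of $n$, such that for all $k$ and all devices $i$ in class $j$,

$$
\|\mu-\bar\mu-x(k/D)\|\le\eta\quad\Longrightarrow\quad b_i(\mu)=y_j(k/D).\tag{18}
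$$

*3) Persistence.* Start the clocks independently in stationarity, and let $k_i(t)$ be the age of device $i$. For $i$ in class $j$, define

$$
\hat z_i(t):=y_j\big((t-k_i(t))/D\big).
$$

Initialize $\mu(0)=\bar\mu+x(0)$ and $z_i(0)=\hat z_i(0)$.

The vectors $\hat z_i(t)$ depend only on the clocks. For each $t$ they are independent and bounded, with means $E[y_j(t/D-\Theta_j)]$. Hoeffding's inequality, applied to each coordinate, gives $c_D>0$ such that

$$
\Big\|\frac1n\sum_i\hat z_i(t)-\sum_jE[y_j(t/D-\Theta_j)]\Big\|\le\phi\eta\tag{19}
$$

fails with probability at most $2Ne^{-2c_Dn}$. So (19) holds for all $t\le e^{c_Dn}$ with probability at least $1-4Ne^{-c_Dn}$.

On this event, let $u(t):=\mu(t)-\bar\mu-x(t/D)$. Suppose that $z(t)=\hat z(t)$ and $\|u(t)\|\le\eta$, as is true at $t=0$. The projection is nonexpansive and fixes $\bar\mu+x((t+1)/D)$. Therefore (16) and (19) give

$$
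\|u(t+1)\|\le(1-a)\eta+\varepsilon\phi\eta=\eta .
$$

By (18), $z(t+1)=\hat z(t+1)$. By induction, $\|\mu(t)-\mu^*\|\ge\|x(0)\|-\eta\ge\sqrt\kappa/2$ throughout. This proves (13) with $d_0=\sqrt\kappa/2$. ∎

**Remark 4.** In the notation of [1], these instances have $\sigma_g^2/\sigma_c=3N/\sigma$ and $\sigma_h\ge\phi$. They therefore meet the stepsize condition $\varepsilon<2\sigma_h/(\sigma_g^2/\sigma_c+\phi)^2$ of [1] for all large $D$. That condition does not ensure convergence for the full problem at a rate uniform in the population. This does not contradict a bound for the reduced problem, whose optimum moves with the held setpoints.

## V. Examples

### A. Decreasing Densities

Every nonincreasing density has $\alpha^*=0$. For regular clocks of this kind, any positive leak rate suffices.

### B. Periodic Updates and Lockouts

If $T$ is bounded away from zero, then $\alpha^*=\infty$. For every leak rate, some population consisting only of fast devices and devices with clock $T$ oscillates.

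If $T\equiv1$, $D$ divides $n$, and the phases in each slow class are evenly staggered, the left side of (19) is identically zero. The oscillation then lasts forever.

Stability under lockouts must therefore come from parameters tied to the price sensitivity. One option is the classical small stepsize. Another is $\varepsilon\phi=1$, for which the leak rate $\alpha=D$ is unbounded. With this choice, $\zeta=0$ and $\rho_i=0$, an update by a set $J$ of devices changes $\Phi$ by at most

$$
-\sum_{i\in J}\tilde G_i+\frac{\|\sum_{i\in J}\delta_i\|^2}{2\phi}\le-\Big(1-\frac1\phi\sum_{i\in J}L_i\Big)\sum_{i\in J}\tilde G_i .
$$

This is the usual potential descent argument. It applies to any schedule with $\sum_{i\in J}L_i<\phi$, but does not by itself give the rate (12).

### C. Soft Lockouts

Let $f(s)\propto e^{-\beta|s-1|}$ on $s>0$. This clock is regular and has $\alpha^*=\beta$. Moreover, every clock with finite threshold satisfies

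$$
\operatorname{Prob}\big(T\le\tfrac12\ \big|\ T\le1\big)\ge\frac1{1+e^{\alpha^*/2}},
$$

because $f(s+1/2)\le e^{\alpha^*/2}f(s)$ almost everywhere. This density attains equality. Short holding times can thus be made exponentially rare in the leak rate, and no rarer, while staying above the threshold. The constant in (12) grows with $\beta$.

### D. A Failure That Linear Analysis Misses

The Erlang density $f(s)=se^{-s}$ has $\alpha^*=\infty$. The Laplace transform of its limiting age density is $q(s)=(s+2)/(2(s+1)^2)$, and

$$
\operatorname{Re}q(\mathrm i\omega)=(1+\omega^2)^{-2}>0.
$$

Hence $\operatorname{Re}q\ge0$ on the right half-plane. The same is true for exponential clocks and fast devices.

With unconstrained quadratic devices, the averaged continuous-time loop has characteristic matrix $(s+\alpha)I+\sum_jq_j(s)H_j$, where $H_j\succeq0$. Its Hermitian part is positive definite for $\operatorname{Re}s\ge0$, so it has no unstable mode at any gain. The oscillation in Theorem 2(b) is in this case caused by the device constraints.

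## VI. Conclusion

We have shown that delay-independent stability of the asynchronous dual algorithm is governed by one comparison: the price must decay faster than the density of holding times can grow. Above this threshold, the algorithm tracks the full optimum, also with nonconvex devices. Below it, oscillations can persist for exponentially long.

The boundary case $\alpha=\alpha^*$ is not decided here, and the convergence statement in Theorem 2 requires regular clocks. The counterexamples may need many constraints and a large total sensitivity. Finding the threshold for a fixed number of constraints, and including the shift of the planning window, remain open.

## Appendix: Proof of Lemma 3

In this appendix, primes denote derivatives. We choose $X,R_1,R_2$ and define $R_3$ by (15). The task is to give $R_3$ a strict global maximum at zero.

### A. A Test Function

The measure $e^{-\alpha s}\operatorname{Prob}(T_1\in ds)$ on $(0,\infty)$ has no nonincreasing density. A distribution with nonpositive derivative is a nonincreasing function. Hence there is a nonnegative $\psi\in C_c^\infty(0,\infty)$ with $E[e^{-\alpha T_1}\psi'(T_1)]<0$. Put $\psi_1(s)=e^{-\alpha s}\psi(s)$, extended by zero, and

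$$
B_0:=E[\psi_1(T_1)],\qquad B_1:=-E[\psi_1'(T_1)] .
$$

Then $B_1>\alpha B_0$. Also $B_0>0$, because $\psi_1'$ vanishes wherever $\psi_1$ does. Define

$$
U_1(\tau):=\int_0^\infty S_1(s)\psi_1(\tau+s)\,ds .
$$

This function is smooth and bounded, with $U_1'(\tau)=E[\psi_1(\tau+T_1)]-\psi_1(\tau)$. Thus $U_1$ is nondecreasing on $(-\infty,0]$, $U_1'(0)=B_0$, and $U_1''(0)=-B_1$.

### B. A Global Maximum on the Line

For $\Omega\in2\pi\mathbb N$, set

$$
X(\tau):=B_0\Omega^{-2}\cos\Omega\tau,\qquad Z:=X'-\alpha X+U_1 .
$$

Then $Z'(0)=0$ and $Z''(0)=\alpha B_0-B_1<0$. For $u>0$,

$$
Z(-u)-Z(0)=\frac{B_0\sin\Omega u}\Omega+\frac{\alpha B_0(1-\cos\Omega u)}{\Omega^2}+U_1(-u)-U_1(0).
$$

The first two terms total at most $B_0u+\alpha B_0u^2/2$. By Taylor's theorem, there is $u_0>0$, independent of $\Omega$, such that

$$
Z(-u)-Z(0)\le-(B_1-\alpha B_0)u^2/4\qquad(0<u\le u_0).
$$

For $u\ge u_0$, monotonicity of $U_1$ bounds the same difference by $U_1(-u_0)-U_1(0)+O(1/\Omega)$, and $U_1(-u_0)<U_1(0)$. Fix $\Omega$ so large that this bound is negative. There are then $\delta,\kappa_0\in(0,1)$ with

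$$
Z(0)-Z(\tau)\ge\kappa_0\min\{\tau^2,\delta^2\}\qquad(\tau\le\delta).
$$

If $T_1$ is bounded away from zero, we also take $\delta$ so small that $T_1\ge2\delta$ almost surely.

Choose a nonnegative $\psi_2\in C_c^\infty(0,\delta)$ with integral $1+\sup Z-Z(0)$. Let $W(\tau):=\int_\tau^\infty\psi_2$. Then $W\le W(0)$ everywhere, and $W=0$ on $[\delta,\infty)$. Therefore $Q:=Z+W$ satisfies $Q'(0)=0$ and

$$
Q(0)-Q(\tau)\ge\kappa_0\min\{\tau^2,\delta^2\}\qquad(\tau\in\mathbb R).\tag{20}
$$

### C. Periodization and Sampling

Call a function $H$ on an interval containing $[-\delta,\delta]$ *$\iota$-small* if $H\le\iota$ on the whole interval and $|H|,|H'|,|H''|\le\iota$ on $[-\delta,\delta]$. If also $H'(0)=0$, then $H(\tau)-H(0)$ is at most $\iota\tau^2/2$ on $[-\delta,\delta]$ and at most $2\iota$ elsewhere. For $\iota$ small in terms of $\kappa_0$ and $\delta$, the function $Q+H$ then satisfies (20) on that interval with $\kappa_0/2$.

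We make five choices, in order. Each contributes an error that can be made $\iota$-small for any prescribed $\iota>0$.

*1) The second clock.* Let $U_2(\tau):=\int_0^\infty S_2(s)\psi_2(\tau+s)\,ds$. Always $U_2\le W$. If $T_2$ is exponential with rate $p\to0$, then $U_2\to W$ in $C^2[-\delta,\delta]$; fix a small $p$. If $T_1\ge2\delta$, we may instead take $T_2=T_1$, since then $U_2=W$ on $[-\delta,\delta]$.

*2) The period.* For a large integer $P$ and $j=1,2$, put

$$
R_j(\tau):=-E[T_j]\sum_{k\in\mathbb Z}\psi_j(\tau-kP).
$$

Then $R_j\le0=R_j(0)$. Let $\bar\Theta_j$ have density $S_j/E[T_j]$. We have

$$
-E[R_j(\tau+\bar\Theta_j)]=\sum_kU_j(\tau-kP).
$$

The function $U_j$ vanishes for large positive $\tau$. For $\tau<0$, it and its first two derivatives are $O(S_j(-\tau))$. Since $\sum_{k\ge1}S_j((k-\frac12)P)\le2E[T_j]/P$, the terms with $k\ne0$ total $O(1/P)$ in $C^2[-P/2,P/2]$. Fix a large $P$. Note that $X$ is $P$-periodic.

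*3) Finite degree.* Add a small positive multiple of $\cos\omega_1\tau$ to $R_1$ and $R_2$, so that both satisfy (14) with some positive constant. Approximate them in $C^2$ by trigonometric polynomials, subtracting a small multiple of $\sin\omega_1\tau$ to keep the derivative at zero equal to zero. A close enough approximation preserves (14) with half the constant. Averaging over $\bar\Theta_j$ does not increase the $C^2$ norm of these changes.

*4) Positive coefficients.* Let $M$ bound the degrees of $X,R_1,R_2$. Add a small positive multiple of $\sum_{k\le M}\cos\omega_k\tau$ to $X$, so that the change is small in $C^3$.

*5) Sampling.* Define $R_3$ by (15). Since $S_j$ is monotone and integrable, $\Theta_j\to\bar\Theta_j$ in distribution as $D\to\infty$. Hence $R_3$ converges coefficientwise, and so in $C^2$, to

$$
X'-\alpha X-\sum_{j=1}^2E[R_j(\cdot+\bar\Theta_j)].
$$

For all large $D$, the difference $R_3-Q$ is therefore $5\iota$-small on $[-P/2,P/2]$.

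It remains to correct $R_3'(0)=O(\iota)$. The left side of (15) has derivative $-B_0+O(\iota)$ at zero, and its $C^2$ norm is bounded in terms of $B_0,\Omega,\alpha$. Multiplying $X$ by a suitable factor $1+O(\iota)$, and redefining $R_3$ by (15), thus makes $R_3'(0)=0$ and keeps $R_3-Q$ $O(\iota)$-small. The implied constants were fixed before $\iota$ was chosen.

For $\iota$ small enough, $R_3$ now satisfies (20) on $[-P/2,P/2]$ with $\kappa_0/2$. This implies (14) with a constant independent of $D$. All coefficients remain bounded, and those of $X$ remain bounded away from zero.

Finally, subtract from each $R_j$ its mean. The three means sum to zero, because the left side of (15) has mean zero. So (14) and (15) are preserved, and the lemma follows for a small enough $\kappa$. ∎
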